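\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[english]{babel}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\demo}{\noindent\textit{Proof. }}
\newcommand{\fin}{\hfill$\blacksquare$\vskip 0.2cm}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\pa}{\partial}
\newcommand{\eps}{\varepsilon}
\newcommand{\Hom}{\mathrm{Hom}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{The Number of Tangency Points\\ of Generic Almost-Riemannian Structures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
On a closed connected manifold of dimension $n\geq 4$, the number of tangency points of a generic almost-Riemannian structure on a given bundle is constrained only by its parity, and it can be zero for $n$ global vector fields. In dimension $3$ its minimum for three global vector fields is the $\mathbb{Z}/2$-Thurston norm of the first Stiefel--Whitney class, which can be arbitrarily large.
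\end{abstract}

\section{Introduction}

Let $M$ be a closed connected smooth manifold of dimension $n\geq 3$, let $E$ be a Euclidean vector bundle of rank $n$ over $M$, and let $f:E\to TM$ be a smooth morphism. It maps a local orthonormal frame of $E$ to vector fields $X_1,\dots,X_n$, which can be chosen globally when $E$ is trivial. We write $\Delta_p=f(E_p)$. The set of points where $\Delta_p$ has codimension $r$ is denoted by $\Z_r$, and the singular locus $\Z$ is the union of the $\Z_r$, $r\geq 1$. The morphism $f$ is an almost-Riemannian structure (ARS) on $E$ if:
\begin{enumerate}
\item the $X_i$ and their iterated brackets span $TM$ (rank condition);
\item $\Z$ is nonempty and nowhere dense.
\end{enumerate}

\subsection{Can the solvable approximation be avoided?}

For generic $f$ the set $\Z_r$ is a submanifold of codimension $r^2$. A \emph{tangency point} is a point $p\in\Z_1$ such that $\Delta_p=T_p\Z_1$. According to Jouan and Manriquez \cite{JM}, these points are isolated in every dimension, and they are the only ones where the nilpotent approximation has to be replaced by a solvable one. The local facts of this kind that we need are proved in Section \ref{Gen}, where the word generic is made precise.

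A generic ARS has therefore a finite number $\tau(f)$ of such points, and small perturbations do not remove them. We ask which values $\tau(f)$ takes when $M$ and $E$ are given, and in particular whether it can vanish. The answer is as follows.
\begin{enumerate}
\item The parity of $\tau(f)$ is an explicit characteristic number $\kappa(M,E)$. It is zero if $E$ is trivial, and there are examples with $\kappa=1$ in each dimension. For odd $n$ the tangency points carry signs, whose sum is $\chi(\Z_1)+\chi(\Z_3)+\chi(\Z_5)+\cdots$ (Theorem \ref{Count} and Example 1).
\item For $n\geq 4$ every nonnegative integer with this parity occurs, and the germs at the tangency points can be prescribed. In particular $M$ carries $n$ generic vector fields without tangency point (Theorem \ref{High} and its corollaries).
\item For $n=3$ the values are $\mu,\mu+2,\mu+4,\dots$, where $\mu$ solves a minimal genus problem. For trivial $E$ it is the $\mathbb{Z}/2$-Thurston norm of $w_1(M)$, which is unbounded as $M$ varies (Theorem \ref{Three}, Corollary \ref{Norm} and Example 2).
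\end{enumerate}

\subsection{Earlier work}

On closed oriented surfaces, pairs of vector fields without tangency point are constructed in \cite{ABS}, and the signed number of tangency points of an oriented ARS is related to the Euler number of $E$ in \cite{ABCGS}. In higher dimensions the studies \cite{BCGM} and \cite{JM} are local, and we know of no global result on tangency points. Their absence is a common hypothesis, see for instance \cite{PRS}.

The index formula of \cite{SUY} deals with morphisms $TM\to E$ of corank at most one, and with the position of their kernel relative to the singular locus, which is a different condition. Cancelling singular points along arcs is a classical idea, due for cusps of maps to Levine \cite{Levine} and developed by Eliashberg \cite{El}. The other tools that we borrow are credited where they appear.

\vskip 0.2cm

\noindent\textbf{Notations}. We set $m=n-1$, $K_p=\ker f_p$ and $\Z_{\geq 2}=\Z\setminus\Z_1$. The annihilator of $\Delta_p$ is $\Delta_p^\perp\subset T_p^*M$. An \emph{equation} of a hypersurface is a function that vanishes exactly on it, with nonzero differential there. Homology and cohomology have coefficients in $\mathbb{Z}/2$ unless otherwise stated, and $w$ is the total Stiefel--Whitney class.

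\section{Genericity}\label{Gen}

\subsection{The generic conditions}

Let $\lambda\in\Delta_p^\perp$ and $u\in K_p$. Extend them to local sections of $T^*M$ and $E$, and set
$$
\xi_p(\lambda,u)=d_p\langle\lambda,f(u)\rangle\in T_p^*M.
$$
This covector does not depend on the extensions. We say that $f$ is \emph{generic} if the following conditions hold.
\begin{enumerate}
\item[(G1)] The map $\xi_p:\Delta_p^\perp\otimes K_p\to T_p^*M$ is injective for all $p\in\Z$.
\item[(G2)] If $p\in\Z_{\geq 2}$, then $\xi_p(\lambda,u)=\lambda$ has no solution with $\lambda\neq 0$.
\item[(G3)] At each tangency point $p$ the matrix $\big(X_iX_jh(p)\big)_{1\leq i,j\leq m}$ is invertible, where $h$ is a local equation of $\Z_1$ and $X_1(p),\dots,X_m(p)$ span $\Delta_p$.
\end{enumerate}

Condition (G1) expresses that $f$ is transversal to the manifolds of matrices of given corank (see \cite{GG}). The $\Z_r$ then form a Whitney stratification of $\Z$, and $\det(X_1,\dots,X_n)$ is a local equation of $\Z_1$.

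The matrix in (G3) represents the derivative along $\Z_1$, at its zero $p$, of the section $dh|_\Delta$ of $\Delta^*$. This is a bilinear form on $\Delta_p$, so the sign $\eps(p,h)$ of its determinant does not depend on the $X_i$. It depends on $h$ only through the coorientation of $\Z_1$ given by $dh$, and $\eps(p,-h)=(-1)^m\eps(p,h)$. For odd $n$ we simply write $\eps(p)$.

\subsection{The characteristic manifold}

For $n\geq 4$ the manifold $\Z_1$ need not be compact. We compactify it by the usual resolution of degeneracy loci \cite{Porteous}. Let $\pi:P\to M$ be the projectivized cotangent bundle and $L\subset\pi^*T^*M$ its tautological line bundle. Pullbacks by $\pi$ are omitted from now on. The set
$$
C=\{(p,[\lambda])\in P;\ \lambda\in\Delta_p^\perp\}
$$
is the zero set of the section $\lambda\mapsto\lambda\circ f$ of $\Hom(L,E^*)$.

\begin{lemma}\label{Char}
Assume (G1). This section is transversal to the zero section, so that $C$ is a closed manifold of dimension $m$. Let $\theta$ be the section of $\Hom(L,T^*C)$ defined by $\theta(\lambda)=\lambda\circ d\pi|_{TC}$.
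\begin{enumerate}
\item $\theta$ vanishes at $(p,[\lambda])$ if and only if $\xi_p(\lambda,u)=\lambda$ for some $u\in K_p$.
\item Over $\Z_1$ the projection $C\to\Z$ is a diffeomorphism, and the zeros of $\theta$ are the tangency points.
\item $f$ is generic if and only if all the zeros of $\theta$ lie over $\Z_1$ and are nondegenerate.
\end{enumerate}
\end{lemma}

\demo The cone over $C$ is locally defined in $T^*M\setminus 0$ by the functions $H_u(x,\lambda)=\langle\lambda,\sum u_iX_i(x)\rangle$, $u\in\R^n$. At a point $(p,\lambda)$ of this cone, $dH_u$ vanishes on the vertical vectors if and only if $u\in K_p$, and it is then the pullback of $\xi_p(\lambda,u)$. By (G1) we have $dH_u\neq 0$ for all $u\neq 0$, which is the transversality. The covector $\lambda\,dx$ annihilates the tangent space to the cone if and only if it equals some $dH_u$. This gives the first item.

Over $\Z_1$ the manifold $C$ is the graph of the line field $\Delta^\perp$. Take coordinates $(y_1,\dots,y_m,h)$ such that $\Z_1=\{h=0\}$, and a generator
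\begin{equation}\label{st}
\lambda=s+t\,dh,\qquad s=\sum_{j=1}^m s_j(y)\,dy_j,
\end{equation}
of $\Delta^\perp$. Then $\theta(\lambda)=s$, whose zeros are the tangency points. Near such a point $t\neq 0$, and $\Delta$ is spanned along $\Z_1$ by the fields $Y_j=\pa_{y_j}-(s_j/t)\pa_h$. We get $Y_iY_jh(p)=-t(p)^{-1}\pa_{y_i}s_j(p)$. Hence (G3) means that the zero is nondegenerate, and in that case
\begin{equation}\label{sign}
\eps(p,h)=\mathrm{sign}\Big((-t(p))^m\det\big(\pa_{y_i}s_j(p)\big)\Big).
\end{equation}
\fin

The part of $C$ over $\Z_r$ is a bundle with fiber $\R P^{r-1}$, and its codimension in $C$ is $r^2-r$. This is at least $2$ for $r\geq 2$, so $\Z_1$ has finitely many connected components.

\begin{proposition}\label{Dense}
The generic morphisms form an open and dense set for the $C^\infty$ topology, on which $\tau$ is finite and locally constant. They satisfy the rank condition, hence are ARSs as soon as $\Z\neq\emptyset$.
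\end{proposition}

\demo Condition (G1) is open and dense, being transversality to a Whitney stratification. Where it holds, $C$ and $\theta$ vary continuously with $f$. Openness and the assertion on $\tau$ then follow from the last item of Lemma \ref{Char}.

Let $J$ be the space of $1$-jets of morphisms. Consider the triples made of a jet of corank $r$, a line $[\lambda]\subset\Delta^\perp$ and a nonzero $u\in K$, such that $\xi(\lambda,u)=\lambda$. The last equality consists of $n$ independent affine conditions on the derivatives of $f$. These triples thus form a manifold of dimension
$$
\dim J-r^2+(r-1)+r-n=\dim J-n-(r-1)^2 .
$$
For $r\geq 2$ its projection to $J$, which is semialgebraic in local trivializations, has codimension larger than $n$. By Thom's transversality theorem (G2) holds on a residual set. For $r=1$ the projection is the submanifold $\delta=X_1\delta=\dots=X_m\delta=0$, $d\delta\neq 0$, where $\delta=\det(X_1,\dots,X_n)$. Transversality to it is (G3). This proves density.

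Let $f$ be generic, and let $\lambda\neq 0$ annihilate $\Delta_p$ and all the $[X_i,X_j](p)$. For $u\in K_p$ we have
$$
\langle\xi_p(\lambda,u),X_i(p)\rangle=\langle\lambda,[X_i,f(u)](p)\rangle=0 .
$$
The injective map $\xi_p(\lambda,\cdot)$ therefore sends $K_p$ into $\Delta_p^\perp$, hence onto it, and $\lambda$ is in its image. By (G2) and Lemma \ref{Char}, $p$ is a tangency point. So the step is at most $2$ at all other points.

Near a tangency point, Cramer's rule shows that any vector field vanishing on $\Z_1$ is the image of a section of $E$. The same is then true of $h\pa_h$ and of the $Y_j$ above. Since $[Y_i,[Y_j,h\pa_h]]=(Y_iY_jh)\,\pa_h$, the rank condition follows from (G3).
\fin

\subsection{Nilpotent approximations}

The next proposition, a more precise form of a statement of \cite{JM}, tells what $\tau$ counts. It is not used in the later proofs.

\begin{proposition}
For $f$ in a residual subset of the generic morphisms, the nilpotent approximation at $p\in\Z$ is an ARS if and only if $p$ is not a tangency point.
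\end{proposition}

\demo We ask that the $1$-jet of $f$ avoid two more sets. The first is that of tangency points where $\Delta^\perp$ annihilates the $[X_i,X_j]$, and its codimension is $n+m(m-1)/2>n$. The second is that of jets of corank $r\geq 2$ such that $\xi(\Delta^\perp,u)\subset\Delta^\perp$ for some $u\neq 0$, and its codimension is at least $r^2+r(n-r)-(r-1)>n$.

The step is now $2$ at each $p\in\Z_r$, $r\geq 1$. Let $D:T_pM\to\Hom(K_p,T_pM/\Delta_p)$ be the transpose of $\xi_p$. Choose a frame whose last $r$ fields vanish at $p$, and privileged coordinates $(x,z)\in\Delta_p\times\R^r$ of weights $1$ and $2$. The matrix of the nilpotent approximation is block triangular, with a constant invertible block and the block $D(x)$. The approximation is thus an ARS if and only if $D(\Delta_p)$ contains an invertible map. For $r=1$ this means that $p$ is not a tangency point.

Let $r\geq 2$. As $D$ is onto, $D(\Delta_p)$ has codimension at most $r$. By a theorem of Dieudonn\'e \cite{Dieudonne}, if a linear space of singular $r\times r$ matrices has codimension at most $r$, then its elements kill a common nonzero vector or take their values in a common hyperplane. The first case has just been excluded. In the second one $\xi_p(\lambda,K_p)=\Delta_p^\perp$ for some $\lambda\neq 0$, contrary to (G2).
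\fin

\section{Counting the tangency points}

Let $a=w_1(L)$. We define $\kappa(M,E)\in\mathbb{Z}/2$ by
$$
\kappa(M,E)=\left\langle \frac{w_n(E\otimes L)\ w(TM)\ w(TM\otimes L)}{(1+a)\ w(E)},\ [P]\right\rangle .
$$

\begin{theorem}\label{Count}
Let $f:E\to TM$ be generic.
\begin{enumerate}
\item $\tau(f)\equiv\kappa(M,E)$ modulo $2$.
\item If $E$ is trivial then $\kappa(M,E)=0$.
\item If $n$ is odd then the sum of the signs $\eps(p)$ of the tangency points is $\displaystyle\sum_{r\ \mathrm{odd}}\chi(\Z_r)$.
\end{enumerate}
\end{theorem}

\demo
\begin{enumerate}
\item We identify real bundles with their duals. By Lemma \ref{Char} the parity of $\tau(f)$ is $\langle w_m(TC\otimes L),[C]\rangle$. The normal bundle of $C$ is $E\otimes L$, and
\begin{equation}\label{TP}
TP\oplus\R\cong TM\oplus(TM\otimes L).
\end{equation}
Restricting to $C$ and tensoring by $L$ we obtain
$$
(TC\otimes L)\oplus E\oplus L\cong(TM\otimes L)\oplus TM .
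$$
It remains to apply the Whitney formula and to recall that $C$ is dual to $w_n(E\otimes L)$.

\item By (\ref{TP}) we have here $\kappa=\langle a^n(1+a)^{-1}w(TP),[P]\rangle$. We use a construction of Conner and Floyd \cite{CF}. Remove from $M\times M$ an open tubular neighborhood of the diagonal, invariant under the exchange of the factors, and let $W$ be the quotient of what remains by this free involution. It is a compact manifold with boundary $P$, and the class of its double cover restricts to $a$. Since $w(TW)$ restricts to $w(TP)$, the class to be evaluated extends to $W$, and it vanishes on $[\pa W]$.

\item Now $m$ is even, and by (\ref{sign}) $\eps(p)$ is the index of the $1$-form $s$, whatever the generator $\lambda$. On the double cover of $C$ made of the unit vectors of $L$, the section $\theta$ becomes a $1$-form with two zeros of index $\eps(p)$ over each tangency point $p$. The Poincar\'e--Hopf theorem gives
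\begin{equation}\label{PH}
\sum_p\eps(p)=\chi(C),
\end{equation}
and the same holds for each component of $C$. Let $\chi_c$ be the Euler characteristic with compact supports. By additivity $\chi(C)=\sum_r\chi_c(\Z_r)\chi(\R P^{r-1})$. The terms with $r$ even vanish. For $r$ odd we have $\chi(\R P^{r-1})=1$, and $\chi_c(\Z_r)=\chi(\Z_r)$ because $n-r^2$ is even.
\end{enumerate}
\fin

\noindent\textbf{Example 1}

Let $M=\R P^n$ and let $E$ be the sum of $n$ copies of the tautological line bundle. Then $P$ is the incidence hypersurface in the product of $\R P^n$ by the dual projective space. If $x$ and $y$ generate the cohomology of the factors, then $a=x+y$ and $P$ is dual to $x+y$. Moreover
$$
w(E)=(1+x)^n,\qquad w_n(E\otimes L)=y^n,\qquad w(TM\otimes L)=\frac{(1+y)^{n+1}}{1+a}.
$$
Because of the factor $y^n$ we may put $y=0$ in all the others, and $\kappa$ is the coefficient of $x^n$ in $x/(1+x)$. Every generic ARS on $E$ has therefore an odd number of tangency points.
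\fin

\section{Local modifications}

The modifications below take place away from $\Z_{\geq 2}$ and create no point of corank larger than one. They preserve (G1), (G2) and the bundle $E$. The first lemma allows us to change separately the singular locus and the distribution along it.

\begin{lemma}\label{Modif}
Let $f$ satisfy (G1).
\begin{enumerate}
\item Let $U\subset M\setminus\Z_{\geq 2}$ be open, $h:U\to\R$ an equation of $\Z\cap U$ (which may be empty), and $\ell$ a line subbundle of $T^*U$ equal to $\Delta^\perp$ along $\Z\cap U$. Let $h'$ be a function on $U$ that has $0$ as a regular value and equals $h$ outside a compact set. There is a morphism $f'$, equal to $f$ outside this compact set, whose determinant in $U$ is $h'$ up to a nonvanishing factor, and whose image along $\{h'=0\}$ has annihilator $\ell$.
\item Let $\ell_\sigma$, $0\leq\sigma\leq 1$, be a homotopy of line subbundles of $T^*M|_{\Z_1}$ with $\ell_0=\Delta^\perp$, constant outside a compact set $Q\subset\Z_1$. There is an automorphism $g$ of $TM$, equal to the identity outside any given neighborhood of $Q$, such that the image of $gf$ along $\Z_1$ has annihilator $\ell_1$.
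\end{enumerate}
\end{lemma}

\demo
\begin{enumerate}
\item Let $\Pi$ be a rank one projection of $TU$ whose kernel is annihilated by $\ell$. As $\Pi f$ vanishes on $\{h=0\}$, the morphism $k=(1-\Pi)f+h^{-1}\Pi f$ is smooth. Its determinant is $h^{-1}\det f$, so it is invertible. We have $f=(1-\Pi+h\Pi)k$, and we set $f'=(1-\Pi+h'\Pi)k$.
\item Lift the homotopy to automorphisms $g_\sigma$ of $TM|_{\Z_1}$ that send $\Delta$ to the annihilator of $\ell_\sigma$, and are the identity for $\sigma=0$ and outside $Q$. Extend them to a tubular neighborhood of $\Z_1$ by parallel transport along its fibers. Then replace $\sigma$ by a function equal to $1$ on $Q$ and supported near $Q$.
\end{enumerate}
\fin

Next we attach to $\Z_1$ a small handle of index $j$.

\begin{lemma}\label{Handle}
Let $f$ be generic and let $o\in\Z_1$ not be a tangency point. There are an arbitrarily small neighborhood $U$ of $o$ without tangency point, an equation $h$ of $\Z\cap U$, and for each $j=1,\dots,n-2$ a generic morphism $f_j$ and an equation $h_j$ of its singular locus in $U$, such that:
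\begin{enumerate}
\item $f_j=f$ and $h_j=h$ outside a compact subset of $U$;
\item the hypersurface $\{h_j=0\}$ is connected;
\item it contains exactly two tangency points, and $\eps(\cdot,h_j)=(-1)^j$ at both.
\end{enumerate}
\end{lemma}

\demo Let $U$ be a small cube centered at $o$, in coordinates $(y,z)\in\R^m\times\R$ such that $\Z=\{y_1=0\}$ and $\Delta_o=\ker dz$. We take $h=y_1$. By the second part of Lemma \ref{Modif} we can arrange that $\Delta=\ker dz$ along $\Z$ in a smaller cube. The homotopy stays close to $\R\,dz$ and so creates no tangency point. We then apply the first part with $\ell=\R\,dz$. It is enough to build $h_j$ on $\R^n$, equal to $y_1$ outside a compact set, since this set can be shrunk by a homothety. The tangency points will be the solutions of $h_j=0$, $\pa_yh_j=0$, and the matrix of (G3) will be the Hessian of $h_j$ in $y$.

Create a cancelling pair of critical points of $y_1$ (see \cite{Milnor}). This gives a Morse function $F(y)$, positive for $y_1>0$, equal to $y_1$ outside a compact set $A\subset\{y_1>0\}$, with exactly two critical points, of indices $j$ and $j+1$ and of values $0<c<c'$. Choose compactly supported functions:
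\begin{itemize}
\item $\psi:\R\to[0,c')$, equal to $c$ at exactly two points, where $\psi'\neq 0$;
\item $\rho:\R\to[0,1]$, equal to $1$ near the support of $\psi$;
\item $b:\R^m\to[0,1]$, equal to $1$ near $A$, with $c'|\pa_{y_1}b|<1$.
\end{itemize}
We set
$$
h_j(y,z)=y_1+\rho(z)\big(F(y)-y_1\big)-\psi(z)b(y).
$$
If $z$ is not in the support of $\psi$, then $h_j$ vanishes only for $y_1=0$, where $\pa_{y_1}h_j=1$. Otherwise $h_j=F-\psi b$, so that $\pa_{y_1}h_j>0$ for $y\notin A$, and $h_j=F(y)-\psi(z)$ for $y$ near $A$. Hence $h_j=\pa_yh_j=0$ holds only when $y$ is the critical point of index $j$ and $\psi(z)=c$. At these two points $\pa_zh_j\neq 0$. This shows that $0$ is a regular value and proves the third item.

These two points are the only critical points of $z$ on $\{h_j=0\}$. The Hessian of $z$ is there a nonzero multiple of that of $F$, which is indefinite because $1\leq j\leq m-1$. So $z$ has no local extremum and the hypersurface has no compact component. Outside a large cube it coincides with $\{y_1=0\}$, which is connected there since $m\geq 2$. The second item follows.
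\fin

\noindent\textbf{Remark}. \textit{Both signs are available in Lemma \ref{Handle} when $n\geq 4$, but only the negative one when $n=3$. This accounts for the difference between the next two sections.}

\section{The case $n\geq 4$}

Two tangency points are called \emph{opposite along a path} of $\Z_1$ joining them if their signs differ when computed with a coorientation continuous along this path. To cancel them we must also control the sign of the coefficient $t$ in (\ref{st}). For that purpose we call \emph{twisted} a loop of $\Z_1$ along which $\Z_1$ is coorientable but the line bundle $\Delta^\perp$ is not orientable.

\begin{lemma}\label{Cancel}
Let $n\geq 4$ and let $f$ be generic. Assume that $\Z_1$ is connected and contains a twisted loop. If two tangency points $p$ and $q$ are opposite along some path, then they can be removed by a compactly supported homotopy of $\Delta^\perp$ on $\Z_1$. This homotopy is constant near the other tangency points, and at its end there is no new one.
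\end{lemma}

\demo Choose along the path a continuous coorientation and a continuous generator $\lambda$ of $\Delta^\perp$. At both ends $\lambda=t\,dh$ with $t\neq 0$, and we may take $t(p)>0$. A detour around the twisted loop changes the sign of $t(q)$ and leaves the coorientation at $q$ unchanged. We can therefore assume that $t(q)>0$ too, the points being still opposite.

Since $m\geq 3$ the path is homotopic, with fixed ends, to an embedded arc that avoids the other tangency points. Let $V\cong\R^m$ be a neighborhood of this arc in $\Z_1$ that avoids them as well. Extend the coorientation and $\lambda$ to $V$, and write $\lambda=s+t\,dh$ as in (\ref{st}). By (\ref{sign}) the two zeros of $s:\R^m\to\R^m$ have opposite indices. By Hopf's theorem there is a nowhere vanishing $s'$ equal to $s$ outside a closed ball $B$ that contains $p$ and $q$. Let $t'$ be positive on $B$ and equal to $t$ outside a compact subset of $V$. Consider the linear homotopies
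$$
(s,t)\longrightarrow(s,t')\longrightarrow(s',t').
$$
The first one never vanishes because $t$ and $t'$ are positive at the zeros of $s$. The second one never vanishes because $t'>0$ on $B$. Together they give the required homotopy.
\fin

\begin{theorem}\label{High}
Let $n\geq 4$, let $f:E\to TM$ be generic, and let $T$ be a set of tangency points of $f$, possibly empty, whose cardinality has parity $\kappa(M,E)$. There is a generic ARS $f'$ on $E$ such that:
\begin{enumerate}
\item the set of tangency points of $f'$ is exactly $T$;
\item $f'=f$ near $T\cup\Z_{\geq 2}$, and $f'$ has the same strata $\Z_r$, $r\geq 2$, as $f$;
\item the stratum $\Z_1$ of $f'$ is connected.
\end{enumerate}
\end{theorem}

\demo We modify $f$ finitely many times, always away from $T\cup\Z_{\geq 2}$, and keep the same notations.

\vskip 0.1cm

\textit{Step 1: a twisted loop.} In a coordinate ball of $M\setminus\Z$ take an open set $U\cong S^1\times\R^m$, with variables $(\varphi,v)$. Apply the first part of Lemma \ref{Modif} with $h=1$,
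$$
\ell=\R\big(\cos(\varphi/2)\,dx_1+\sin(\varphi/2)\,dx_2\big),
$$
and an equation $h'$ of $\{|v|=1\}$ equal to $1$ for $|v|\geq 2$. This adds to $\Z_1$ a component $S^1\times S^{n-2}$, in which a circle $\gamma_0=S^1\times\{v_0\}$ is twisted.

\vskip 0.1cm

\textit{Step 2: connecting $\Z_1$.} The manifold $M\setminus\Z_{\geq 2}$ is connected, since $\Z_{\geq 2}$ has codimension at least $4$, and $\Z_1$ is a closed subset of it. If $\Z_1$ is not connected, join two of its components by an embedded arc of this manifold, transversal to $\Z_1$ and disjoint from $T\cup\gamma_0$. Two consecutive intersections with $\Z_1$ lie in different components. The subarc between them has a neighborhood $U\cong(-2,2)\times\R^m$, disjoint from $T\cup\gamma_0$, in which $h=1-x_1^2$ is an equation of $\Z$. The line field $\Delta^\perp$, given on the two discs $\{x_1=\pm1\}$, extends to $U$ because the discs are contractible and $\R P^m$ is connected. By Lemma \ref{Modif} we can replace the two discs by their connected sum along a thin tube around the subarc.

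This lowers the number of components by one, and after finitely many such operations $\Z_1$ is connected. Condition (G3) may have been lost, but only in a compact subset of $\Z_1\setminus T$. We restore it by a small homotopy of $\Delta^\perp$ that makes $\theta$ transversal to the zero section.

\vskip 0.1cm

\textit{Step 3: cancellation.} By Theorem \ref{Count} the number of tangency points outside $T$ is even. Let $p$ and $q$ be two of them, and $\gamma$ a smooth path of $\Z_1$ from $p$ to $q$. If they are opposite along $\gamma$, we remove them by Lemmas \ref{Cancel} and \ref{Modif}.

Otherwise apply Lemma \ref{Handle} in an open set $U$ disjoint from $\gamma\cup\gamma_0$. Let $Q\subset U$ be a compact set outside which $f_1=f_2=f$ and $h_1=h_2=h$. Join $p$ to the center of $U$ in $\Z_1$, and stop at a point $o'\in U$ before meeting $Q$. For $j=1,2$ this path can be continued inside the connected hypersurface $\{h_j=0\}$ to either of the new tangency points $p'$ and $q'$. A fixed coorientation at $p$ is carried to $\pm dh$ at $o'$, with a sign independent of $j$, and then to $\pm dh_j$ at $p'$ and $q'$. The corresponding signs of $p'$ and $q'$ are both $(\pm1)^m(-1)^j$.

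For one of the two values of $j$, the points $p'$ and $q'$ are thus both opposite to $p$. By way of $\gamma$ they are also opposite to $q$. The new $\Z_1$ is connected and contains $\gamma_0$, which remains twisted under homotopies of $\Delta^\perp$. We can therefore cancel $p$ with $p'$, and then $q$ with $q'$.

In both cases the number of tangency points outside $T$ has dropped by two, and the step can be repeated until none is left. The final morphism is an ARS by Proposition \ref{Dense}.
\fin

\begin{corollary}\label{Germs}
Let $n\geq 4$ and $k\geq 0$. There is a generic ARS on $E$ with exactly $k$ tangency points if and only if $k\equiv\kappa(M,E)$ modulo $2$. Its germs at these points can then be any $k$ given germs of ARSs at tangency points satisfying (G1) and (G3).
\end{corollary}

\demo The condition is necessary by Theorem \ref{Count}. Conversely, place the germs at $k$ distinct points of $M$ and extend them to a morphism by a partition of unity. It is generic near these points, and the transversality argument of Proposition \ref{Dense} makes it generic everywhere without changing the germs. Apply Theorem \ref{High} with these $k$ points as $T$.
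\fin

\begin{corollary}
Every closed connected manifold of dimension $n\geq 4$ carries $n$ vector fields that define a generic ARS without tangency point.

If it carries $n$ vector fields whose rank is everywhere at least $n-1$, one can ask in addition that $\Z=\Z_1$ be a smooth connected hypersurface. For oriented $4$-manifolds this is possible if and only if the signature is zero.
\end{corollary}

\demo The first two assertions follow from Theorems \ref{Count} and \ref{High} with $T=\emptyset$, the condition on the rank being open. The space of $4\times 4$ matrices of rank at least $3$ is $2$-connected with $\pi_3=\mathbb{Z}$, since the matrices of rank $2$ form a connected coorientable submanifold of codimension $4$. On an oriented $4$-manifold the only obstruction to $\Z_2=\emptyset$ is therefore the algebraic number of points of $\Z_2$. Up to sign this is the Pontryagin number $p_1[M]$ (see \cite{Ronga}), that is three times the signature.
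\fin

\section{The three-dimensional case}

\subsection{Statements}

Let $n=3$, so that $\Z=\Z_1\cong C$ is a closed surface for generic $f$. Define $\alpha\in H^1(M)$ and $\beta\in H^2(M)$ by
$$
w(E)\,w(TM)^{-1}=1+\alpha+\beta+\cdots
$$
Let $S\subset M$ be a closed embedded surface, possibly empty, with components $S_k$. We say that $S$ is \emph{admissible} if it is Poincar\'e dual to $\alpha$ and if $\langle\beta,[S_k]\rangle=0$ for every two-sided component. We set
$$
\mu(M,E)=\min\Big\{\sum_k|\chi(S_k)|;\ S\mbox{ admissible}\Big\}.
$$

\begin{theorem}\label{Three}
For $n=3$ admissible surfaces exist, and the numbers of tangency points of the generic ARSs on $E$ are exactly the integers $\mu(M,E)+2l$, $l\geq 0$.
\end{theorem}

\demo \textit{Lower bound.} Let $f$ be generic and let $i_!:H^j(\Z)\to H^{j+1}(M)$ be the Gysin map of the inclusion. On $\Z\cong C$ the class $a$ is $w_1(\Delta^\perp)$. Since $C$ is dual to $w_3(E\otimes L)$ we have
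$$
i_!(a^j)=\pi_!\Big(a^j\big(a^3+w_1(E)a^2+w_2(E)a+w_3(E)\big)\Big).
$$
Now $\pi_!(a^{2+l})$ is the component of degree $l$ of $w(TM)^{-1}$. We get two cases of the formula of Porteous \cite{Porteous}:
\begin{equation}\label{Port}
i_!(1)=\alpha,\qquad i_!(a)=\beta .
\end{equation}
Let $\nu$ be the normal bundle of a closed embedded surface $S$. For any $a\in H^1(S)$ the self-intersection formula reads
\begin{equation}\label{Self}
\langle i_!(a),[S_k]\rangle=\langle a\,w_1(\nu),[S_k]\rangle .
\end{equation}
By (\ref{Port}) and (\ref{Self}) the surface $\Z$ is admissible. By (\ref{PH}) each of its components $S_k$ contains at least $|\chi(S_k)|$ tangency points. Hence $\tau(f)\geq\mu(M,E)$.

\vskip 0.1cm

\textit{Construction.} Let $S$ be admissible and realize the minimum. On a one-sided component $w_1(\nu)\neq 0$. By Poincar\'e duality on $S$ and admissibility, there is thus $a\in H^1(S)$ such that $\langle a\,w_1(\nu),[S_k]\rangle=\langle\beta,[S_k]\rangle$ for all $k$. By (\ref{Self}) the class $\beta+i_!(a)$ restricts to zero on $S$. It comes from $H^2(M,S)\cong H_1(M\setminus S)$, so it is dual to a link $\Gamma\subset M\setminus S$. Adding a small unknot, we may assume that $\Gamma$ is not empty.

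Add to $S$ the boundary of a thin tubular neighborhood of $\Gamma$. The new components are tori or Klein bottles, and they bound. On each of them let $a$ be the class dual to a longitude, that is to a curve parallel to the core. The enlarged surface, still denoted by $S$, is nonempty and satisfies
\begin{equation}\label{Data}
i_!(1)=\alpha,\qquad i_!(a)=\beta,\qquad\sum_k|\chi(S_k)|=\mu(M,E).
\end{equation}

Let $\ell$ be a line bundle on $S$ with $w_1(\ell)=a$. The plane bundle $\Hom(\ell,T^*S_k)$ has the same orientation character as $S_k$. Its Euler number is $\chi(S_k)$, as one sees on the double cover that trivializes $\ell$. So $\Hom(\ell,T^*S)$ has a section $s$ with exactly $|\chi(S_k)|$ zeros on $S_k$, all nondegenerate. Let $t$ be a section of $\Hom(\ell,\nu^*)$ that does not vanish at these points. Then $(s,t)$ embeds $\ell$ in $T^*S\oplus\nu^*\cong T^*M|_S$.

Consider the vector fields on $M$ that are annihilated by $\ell$ along $S$ (an elementary modification of $TM$, as in \cite{GL}). Let $h$ be a local equation of $S$, and $Y_1,Y_2,Y_3$ a local frame of $TM$ whose first two fields are annihilated by $\ell$. Then $Y_1,Y_2,hY_3$ is a local basis of this module. It is therefore the module of sections of a bundle $E_0$ of rank $3$, which comes with a morphism $f_0:E_0\to TM$. This morphism satisfies (G1), its singular locus is $S$, and $\Delta^\perp=\ell$. By Lemma \ref{Char} it is generic, with $\mu(M,E)$ tangency points.

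Comparing (\ref{Port}) for $f_0$ with (\ref{Data}), we see that $E_0$ and $E$ have the same $w_1$ and $w_2$. Hence $\det E_0\cong\det E$, and the orientable bundles $E_0\otimes\det E_0$ and $E\otimes\det E$ have the same $w_2$. Since $\pi_2(SO(3))=0$, this class classifies $SO(3)$-bundles over a $3$-dimensional complex. Consequently $E_0\cong E$, and $f_0$ is a generic ARS on $E$.

Finally Lemma \ref{Handle} with $j=1$ adds two tangency points as many times as we wish, and Theorem \ref{Count} excludes the other parity.
\fin

The $\mathbb{Z}/2$-Thurston norm $\|\alpha\|$ of a class $\alpha\in H^1(M)$ is the minimum of $\sum_k\max(0,-\chi(S_k))$ over the closed embedded surfaces dual to $\alpha$ (see \cite{JRT}).

\begin{corollary}\label{Norm}
On a closed connected $3$-manifold $M$, the least number of tangency points of a generic ARS defined by three global vector fields is $\|w_1(M)\|$.
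\end{corollary}

\demo For trivial $E$ we have $\alpha=w_1(M)$ and $\beta=w_1(M)^2+w_2(M)$. The latter is the second Wu class, which vanishes in dimension $3$. So every surface $S$ dual to $w_1(M)$ is admissible. Such a surface is orientable because $w_1(\nu)=w_1(M)|_S$. Its only components of positive Euler characteristic are then spheres, and a small handle turns each of them into a torus. The two minima are thus equal.
\fin

\subsection{Examples}

\noindent\textbf{Example 2}

Let $N$ be a closed non-orientable hyperbolic $3$-manifold. It is aspherical and the abelian subgroups of $\pi_1(N)$ are trivial or infinite cyclic. Any map from a sphere or a torus to $N$ therefore factors through a circle up to homotopy, and is zero on $H_2$. A surface dual to $w_1(N)\neq 0$ must then have a component of genus at least $2$. Any three generic vector fields on $N$ have at least two tangency points, although $\kappa=0$.

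Let $M$ be the connected sum of $k$ copies of $N$, and let $S$ be dual to $w_1(M)$. Surgeries along innermost discs make $S$ disjoint from the spheres that separate the summands. They preserve its class and do not increase the sum of the $\max(0,-\chi)$ over its components. The part of $S$ in each summand is then dual to $w_1(N)$. Hence any three generic vector fields on $M$ have at least $2k$ tangency points.
\fin

\noindent\textbf{Example 3}

Let $M$ be the lens space $L(2k,1)$, $k\geq 2$, and let $E=\Lambda\oplus\R^2$, where $\Lambda$ is the nontrivial line bundle. Since $TM$ is trivial, $\beta=0$ and $\alpha$ generates $H^1(M)=\mathbb{Z}/2$. An orientable surface of $M$ is null-homologous because $H_2(M;\mathbb{Z})=0$. A connected non-orientable one is one-sided, hence dual to $\alpha$. Bredon and Wood \cite{BW} proved that the least genus of such a surface in $L(2k,1)$ is $k$. The least number of tangency points of a generic ARS on $E$ is therefore exactly $k-2$.
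\fin

\noindent\textbf{Example 4}

The class $\beta$ cannot be left out of Theorem \ref{Three}. Let $M$ be the $3$-torus and $x_1,x_2,x_3$ the usual basis of $H^1(M)$. Let $E$ be the sum of a line bundle with $w_1=x_1$ and of an oriented plane bundle with $w_2=x_2x_3$. Then $\alpha=x_1$ is dual to a torus and $\|\alpha\|=0$. But $\alpha\beta\neq 0$, so an admissible surface has a one-sided component, which is non-orientable and not null-homologous. It is not a Klein bottle, since a map from the Klein bottle to $M$ factors through a circle up to homotopy. Every generic ARS on $E$ has therefore tangency points.
\fin

\begin{thebibliography}{99}

\bibitem{ABS} A. Agrachev, U. Boscain, M. Sigalotti, \textit{A Gauss-Bonnet-like formula on two-dimensional almost-Riemannian manifolds}, Discrete Contin. Dyn. Syst. 20 (2008), 801--822.

\bibitem{ABCGS} A. Agrachev, U. Boscain, G. Charlot, R. Ghezzi, M. Sigalotti, \textit{Two-dimensional almost-Riemannian structures with tangency points}, Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire 27 (2010), 793--807.

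\bibitem{BCGM} U. Boscain, G. Charlot, M. Gaye, P. Mason, \textit{Local properties of almost-Riemannian structures in dimension 3}, Discrete Contin. Dyn. Syst. 35 (2015), 4115--4147.

\bibitem{BW} G. Bredon, J. Wood, \textit{Non-orientable surfaces in orientable 3-manifolds}, Invent. Math. 7 (1969), 83--110.

\bibitem{CF} P. Conner, E. Floyd, \textit{Differentiable periodic maps}, Springer, 1964.

\bibitem{Dieudonne} J. Dieudonn\'e, \textit{Sur une g\'en\'eralisation du groupe orthogonal \`a quatre variables}, Arch. Math. 1 (1949), 282--287.

\bibitem{El} Y. Eliashberg, \textit{Surgery of singularities of smooth mappings}, Math. USSR Izv. 6 (1972), 1302--1326.

\bibitem{GG} M. Golubitsky, V. Guillemin, \textit{Stable mappings and their singularities}, Springer, 1973.

\bibitem{GL} M. Gualtieri, S. Li, \textit{Symplectic groupoids of log symplectic manifolds}, Int. Math. Res. Not. (2014), 3022--3074.

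\bibitem{JRT} W. Jaco, J. H. Rubinstein, S. Tillmann, \textit{$\mathbb{Z}_2$-Thurston norm and complexity of 3-manifolds}, Math. Ann. 356 (2013), 1--22.

\bibitem{JM} Ph. Jouan, R. Manriquez, \textit{General nilpotent and solvable approximations of almost-Riemannian structures}, arXiv:2204.04979.

\bibitem{Levine} H. Levine, \textit{Elimination of cusps}, Topology 3, suppl. 2 (1965), 263--296.

\bibitem{Milnor} J. Milnor, \textit{Lectures on the h-cobordism theorem}, Princeton University Press, 1965.

\bibitem{Porteous} I. Porteous, \textit{Simple singularities of maps}, in Lecture Notes in Math. 192, Springer, 1971, 286--307.

\bibitem{PRS} D. Prandi, L. Rizzi, M. Seri, \textit{Quantum confinement on non-complete Riemannian manifolds}, J. Spectr. Theory 8 (2018), 1221--1280.

\bibitem{Ronga} F. Ronga, \textit{Le calcul de la classe de cohomologie enti\`ere duale \`a $\overline{\Sigma}^k$}, in Lecture Notes in Math. 192, Springer, 1971, 313--315.

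\bibitem{SUY} K. Saji, M. Umehara, K. Yamada, \textit{An index formula for a bundle homomorphism of the tangent bundle into a vector bundle of the same rank, and its applications}, arXiv:1202.3854.

\end{thebibliography}

\end{document}
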